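\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\cO{{\mathcal O}}
\def\cN{{\mathcal N}}
\def\cF{{\mathcal F}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\title[Transport noise and the minimal null control time]{Transport Noise and the Minimal Null Control Time of One-Dimensional Backward Stochastic Degenerate Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The heat equation on $(0,1)$ with diffusion $a(x)=x^\alpha$ is null controllable from a region away from $0$ only if $\alpha<2$. We show that a transport noise of constant intensity $\sigma>0$ moves the critical degeneracy from $x^2$ to $e^{-1/x^2}$. Let $a$ be Lipschitz, vanish only at $0$, and be nondecreasing near $0$. We allow a deterministic potential in the drift and an adapted one in the noise, both bounded and Lipschitz in space. Under Dirichlet conditions, the minimal null control time of the backward stochastic equation with $L^2$ data is
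\[
T_*=\frac{2}{\pi^2\sigma^2}\limsup_{x\to0^+}x^2\log\frac1{a(x)}\in[0,\infty].
\]
Data in $H^1_0$ can be driven to zero in every positive time, however fast $a$ vanishes. The proof uses a Carleman-type estimate whose weights are supported on a thin tube of Brownian paths, and the exact waiting time for smoothing from $H^{-1}$ to $L^2$.
\end{abstract}
\maketitle

\section{Introduction and main results}

When a diffusion coefficient vanishes quickly at the boundary, heat stored near that boundary reaches the interior too slowly to be observed. For $a(x)=x^\alpha$, null controllability is lost at $\alpha=2$. The stochastic theory has the same restriction, because its Carleman estimates treat the noise as a perturbation. This paper shows that a noise which adds no dissipation to the energy identity can remove the restriction, and determines the degeneracy at which this effect stops.

Let $W$ be a standard real Brownian motion and $(\cF_t)$ its augmented natural filtration. Put $Q_T=(0,T)\times(0,1)$ and $\Sigma_T=(0,T)\times\{0,1\}$. Let $\cO\subset(0,1)$ be a nonempty open set with $0\notin\overline{\cO}$. Fix $\sigma>0$ and set $\nu=\sigma^2/2$. We consider the backward equation
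\begin{equation}\label{B}\tag{BSDE}
\begin{cases}
dz+\big[((a+\nu)z_x)_x+bz+cZ-\sigma Z_x\big]dt=\one_{\cO}v\,dt+Z\,dW&\text{in }Q_T,\\
z=0\ \text{ on }\Sigma_T,\qquad z(T)=z_T,
\end{cases}
\end{equation}
with control $v$, and its adjoint
\begin{equation}\label{F}\tag{FSDE}
\begin{cases}
dy=\big[((a+\nu)y_x)_x+by\big]dt+(\sigma y_x+cy)\,dW&\text{in }Q_T,\\
y=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0.
\end{cases}
\end{equation}
Solutions are defined in Section 2. For $b=c=0$, \eqref{F} is the It\^o form of
\[
dy=(ay_x)_x\,dt+\sigma y_x\circ dW.
\]
The correction $\nu y_{xx}$ cancels in the energy identity. Indeed the coefficient of stochastic parabolicity is $2(a+\nu)-\sigma^2=2a$. Our assumptions, in force throughout, are the following.
\begin{enumerate}
\item[(H1)] $a\in W^{1,\infty}(0,1)$, $a(0)=0$, $a>0$ on $(0,1]$, and $a$ is nondecreasing near $0$.
\item[(H2)] $b(t,x)$ is deterministic, $c(\omega,t,x)$ is progressively measurable, and $b,b_x,c,c_x$ are bounded.
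\end{enumerate}
We call \eqref{B} \emph{null controllable in time $T$} if for every $z_T\in L^2(\Omega,\cF_T;L^2(0,1))$ there is an adapted $v\in L^2(\Omega\times(0,T)\times\cO)$ such that $z(0)=0$.

The deterministic threshold $\alpha=2$ is due to Cannarsa, Martinez and Vancostenoble \cite{CMV}; see \cite{ACF,MRR} for more general coefficients. Carleman estimates for uniformly parabolic stochastic equations go back to \cite{BRT,TZ}. Degenerate stochastic equations with $a=x^\alpha$, $\alpha<2$, were studied in \cite{LY,WCW}, and recently in the semilinear case in \cite{YZ}. Our starting point is the work of Baroun, Fadili, Khchine and Maniar \cite{BFKM}. They treat \eqref{B} with $\sigma=0$, the natural boundary condition at $0$, adapted $b$ and $c$, and $xa'\le Ka$ with $K<2$. For $\sigma=0$ the exponent $2$ cannot be passed: take $b=c=0$ and expectations. Assumption (H1) contains their strongly degenerate class and sets no limit on the order of vanishing. Gradient terms in the noise occur in \cite{BBEM}, for a nondegenerate forward equation with a second control in the diffusion. We are not aware of an earlier result in which noise changes the critical degeneracy.

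Define
\begin{equation}\label{Tstar}
\kappa=\limsup_{x\to0^+}x^2\log\frac1{a(x)}\in[0,\infty],\qquad T_*=\frac{\kappa}{\nu\pi^2}=\frac{2\kappa}{\pi^2\sigma^2}.
\end{equation}

\begin{theorem}[Minimal time]\label{th1}
Assume \textup{(H1)--(H2)}. Then \eqref{B} is null controllable in every time $T>T_*$, and in no time $T<T_*$.
\end{theorem}

The minimal time is independent of $\cO$, $b$ and $c$. It is zero for $a=x^\alpha$ with any $\alpha\ge1$, and for $a=e^{-1/x^\beta}$ with $0<\beta<2$, however small $\sigma$ is. It equals $2/(\pi^2\sigma^2)$ for $\beta=2$ and is infinite for $\beta>2$. The second result shows that the obstruction concerns only rough data.

\begin{theorem}[Regular data]\label{th2}
Assume \textup{(H1)--(H2)}. For every $T>0$ and every $z_T\in L^2(\Omega,\cF_T;H^1_0(0,1))$ there is a control $v$ such that $z(0)=0$. For $T\le1$ it can be chosen with
\[
\E\int_0^T\!\!\int_{\cO}v^2\,dx\,dt\le Ce^{C/T}\,\E\|z_T\|_{H^1_0}^2 .
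\]
\end{theorem}

A change of variables gives results for noises that themselves vanish at $0$. A positive minimal time then appears already for power-law diffusions.

\begin{corollary}\label{cor}
Let $\alpha>2$, $\beta>1$ and $\gamma(x)=x\log^\beta(e/x)/(\beta-1)$. The backward equation dual to
\[
dy=(x^\alpha y_x)_x\,dt+\sigma\big(\gamma y_x+\tfrac12\gamma'y\big)\circ dW,\qquad \sqrt\gamma\,y=0\ \text{ on }\Sigma_T,
\]
has minimal null control time $0$ if $\beta>3/2$, $\ 2(\alpha-2)/(\pi^2\sigma^2)$ if $\beta=3/2$, and $\infty$ if $\beta<3/2$.
\end{corollary}

The mechanism is as follows. With small but quantifiable probability, the noise sweeps the solution out through $x=0$. It then moves towards weaker diffusion, so its rate of decay stays under control. The boundary values of a primitive of $y$ record what leaves the interval. These values appear in the quadratic variation of two scalar martingales, which can be observed from $\cO$. This yields observability in $H^{-1}$. Passing to $L^2$ requires smoothing. A particle remains in $(0,\ell)$ up to time $T$ with probability about $e^{-\nu\pi^2T/\ell^2}$, and is then smoothed only at scale $\sqrt{a(\ell)}$. Comparing this probability with $a(\ell)$ gives \eqref{Tstar}.

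Several ingredients have precedents. Regularization by transport noise is the theme of \cite{FGP}, and expulsion through a Dirichlet boundary is used in \cite{He} to prove extinction. Energy estimates in $H^{-1}$ for such boundary problems appear in \cite{HL}. Our weighted functional is a variant of the frequency method of Agmon and Nirenberg \cite{AN}, and the iteration in Section 4 is Miller's form \cite{Mi} of the Lebeau--Robbiano argument. Comparing infinite-order degeneracy with Brownian confinement is familiar from hypoellipticity \cite{KS}.

Section 2 gives the functional setting. Section 3 proves the weighted estimate, and Section 4 deduces Theorem \ref{th2}. Section 5 proves Theorem \ref{th1} and Corollary \ref{cor}. The It\^o identities are verified in the appendix. The letters $C$ and $c_0$ denote large and small positive constants whose values may vary.

\section{Preliminaries}

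Integrals without limits are over $(0,1)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(0,1)$, and $\|\cdot\|_{-1}$ for the norm of $H^{-1}(0,1)$. For a real It\^o process we write
\[
dY=Y^\circ dt+Y^\sharp dW .
\]
Fix $M\ge1+\|a\|_\infty$ that bounds $|a'|,|b|,|b_x|,|c|,|c_x|$ and satisfies $a'\ge-Ma$. For $\eps\in[0,1]$ put
\[
A=a+\eps,\qquad p=A+\nu,
\]
and consider \eqref{F} with $A$ in place of $a$. \emph{No constant below depends on $\eps$.} A solution is an adapted $y\in L^2(\Omega\times Q_T)$, starting from $y_0$, such that
\begin{equation}\label{weak}
d\langle y,\phi\rangle=\langle y,(p\phi')'+b\phi\rangle\,dt+\langle y,c\phi-\sigma\phi'\rangle\,dW,\qquad\phi\in H^2\cap H^1_0 .
\end{equation}
For $\eps>0$ the equation is coercive and has a variational solution in $L^2(\Omega;C([0,T];L^2))\cap L^2(\Omega\times(0,T);H^1_0)$; see \cite{KR}.

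For $f\in H^{-1}$, let $Jf\in L^2$ be the primitive of $f$ with $\int Jf/p=0$. Set
\[
u=Jy,\qquad N=\int\frac{u^2}p,\qquad B=u(t,0)^2+u(t,1)^2+N .
\]
Then $N$ is comparable to $\|y\|_{-1}^2$, and integration by parts gives
\begin{equation}\label{dualH1}
|\langle y,\psi\rangle|\le C\|\psi\|_{H^1}\sqrt B,\qquad\psi\in H^1(0,1).
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}\label{lemu}
Let $\eps\in[0,1]$. Let $r$ be an It\^o process with $r^\sharp=\sigma$ and $|r^\circ|\le\sigma M$, and let $w(x,r)$ be smooth and bounded together with its derivatives. Put $D=\partial_r-\partial_x$ and $N_w=\int w(x,r_t)u^2/p$. Then
\[
N_w^\circ=-2\int\frac{Aw}py^2+\int\frac{\nu D^2w+Aw_{xx}}pu^2+\Big[\Big(\frac{2\nu}pw_r-w_x\Big)u^2\Big]_{x=0}^{x=1}+\mathcal R,
\]
where $|\mathcal R|\le C\|w\|_\infty B+C\|\nabla w\|_\infty\sqrt{NB}$. Moreover $|N_w^\sharp|\le C\|w\|_{C^1}B$. A source $F\,dt$ with $F\in L^2(\Omega\times(0,T);H^{-1})$ adds $2\int wu\,JF/p$ to $N_w^\circ$.
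\end{lemma}

A \emph{moving weight} is a function $g(t,x)=G(t,x+\sigma W_t)$, where $G$ is adapted, locally bounded and locally Lipschitz, with deterministic bounds. We put
\[
\dot g=(\partial_tG)(t,x+\sigma W_t)+\sigma c\,g_x .
\]
Extend $c$ to $x\in\R$ by its boundary values. Then $\dot g$ is the derivative of $g$ along the characteristics
\begin{equation}\label{char}
dX_t(\xi)=\sigma c(t,X_t(\xi))\,dt-\sigma\,dW,\qquad X_0(\xi)=\xi .
\end{equation}
By Gronwall's lemma, $e^{-\sigma Mt}\le\partial_\xi X_t\le e^{\sigma Mt}$.

\begin{lemma}\label{lemy}
Let $\eps>0$, let $g\ge0$ be a moving weight and put $P=\int gy^2$. Then $P^\sharp=2\int cgy^2$ and
\[
P^\circ=\int\big(\dot g+(2b+c^2-\sigma c_x)g\big)y^2-2\int Agy_x^2-2\int Ag_xyy_x .
\]
The sum of the last two terms is at most $\int Ag_x^2y^2/(2g)$, with $0/0=0$. As long as a moving weight $\phi$ vanishes near $x=0$ and $x=1$,
\begin{equation}\label{linear}
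d\langle y,\phi\rangle=\Big(\langle y,\dot\phi+b\phi\rangle-\int Ay_x\phi_x\Big)dt+\langle y,c\phi\rangle\,dW .
\end{equation}
\end{lemma}

Taking $g=1$ and using the Burkholder and Gronwall inequalities, we obtain, for $\eps>0$ and $m\ge1$,
\begin{equation}\label{energy}
\E\Big(\sup_{t\le T}\|y(t)\|^2+\int_{Q_T}Ay_x^2\Big)^m\le C_{m,T}\|y_0\|^{2m}.
\end{equation}

\begin{proposition}\label{wp}
For $y_0\in L^2(0,1)$ and $\eps\in[0,1]$ there is a unique solution $y^\eps$. It satisfies $\sup_{t\le T}\E\|y^\eps(t)\|^2\le C_T\|y_0\|^2$ and
\begin{equation}\label{basic}
\sup_{t\le T}\E N(t)+\E\int_{Q_T}A|y^\eps|^2\le C_TN(0).
\end{equation}
As $\eps\to0$, $y^\eps(t)\to y^0(t)$ in $L^2(\Omega;H^{-1})$ for every $t$, and $y^\eps\to y^0$ in $L^2(\Omega\times(0,T)\times\cO)$.
\end{proposition}

\begin{proof}
In Lemma \ref{lemu} take $w=w(x)$ with $1\le w\le2$, $w'(0)=-L$ and $w'(1)=L$. The boundary term is $-L(B-N)$. For $L$ large it absorbs $\mathcal R$ up to a multiple of $N$. Gronwall's lemma gives \eqref{basic} for every solution, hence uniqueness. With a source $F$, one adds $C_T\E\int_0^T\|F\|_{-1}^2dt$ on the right.

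For $\eps,\eps'>0$, the difference $y^\eps-y^{\eps'}$ solves the equation with parameter $0$, zero datum and $F=(\eps y^\eps_x-\eps'y^{\eps'}_x)_x$. By \eqref{energy}, $\E\int_0^T\|F\|_{-1}^2dt\le C(\eps+\eps')\|y_0\|^2$. Since $\inf_{\cO}a>0$, the family is Cauchy in the stated norms. By \eqref{energy} the limit obeys the $L^2$ bound, and \eqref{weak} passes to the limit.
\end{proof}

We also solve \eqref{F} from a deterministic time $t$, with a datum $\eta\in L^2(\Omega,\cF_t;L^2)$, and call the solution $y^{t,\eta}$. All mean-square estimates in this paper hold for such solutions, with the same proofs and with expectations on the initial terms.

The state of \eqref{B} is defined by transposition, as in \cite{LZ}. Thus $z(t)$ is the unique element of $L^2(\Omega,\cF_t;L^2)$ such that, for all $\eta$ and with $\eps=0$,
\begin{equation}\label{dual}
\E\langle z(t),\eta\rangle=\E\langle z_T,y^{t,\eta}(T)\rangle-\E\int_t^T\!\!\int_{\cO}v\,y^{t,\eta}\,dx\,ds .
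\end{equation}
Equivalently, by Proposition \ref{wp}, $z(t)$ is the weak limit of the usual variational solutions with $a+\eps$ in place of $a$.

\section{A Carleman-type estimate for the forward equation}

Throughout this section $\eps>0$. Fix $\Theta\ge1$ and put
\[
R=(B-\Theta N)_+ .
\]
Constants may depend on $M$, $\sigma$ and $\Theta$. For a large parameter $k$, let $t_0=13/k^2$ and $t_1=3/k$. Our aim is to bound $N(0)$ by the dissipation on $(0,t_0)$ and by the integral of $R$ on $(0,t_1)$.

Set
\[
\rho=e^{Mx}/p,\qquad q=A\rho,\qquad\cN=\int\rho u^2 .
\]
The function $q$ is Lipschitz, and it is nondecreasing because $(A/p)'=\nu a'/p^2\ge-MA/p$. We extend it to $\R$ by its boundary values. We have $N\le\cN\le CN$, and Lemma \ref{lemu} gives
\begin{equation}\label{calN}
\Big|\cN^\circ+2\int qy^2\Big|+|\cN^\sharp|\le CB\le C(\cN+R).
\end{equation}

To define the weights, let
\[
\zeta_t=k(\sigma W_t-kt),\qquad\tau=\inf\{t:|\zeta_t|=\pi/2\}.
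\]
For a parameter $s\ge1$ and $t\le\tau$, put
\[
h=\cos\zeta\,\exp\Big(\frac\zeta{2\nu}+\Big(\nu+\frac1{4\nu}\Big)k^2t\Big),\qquad
\varphi=4\nu kt-\frac{\zeta^2}k,\qquad H_\pm=he^{\pm s\varphi}.
\]
Then $H_\pm(0)=1$ and $H_\pm(\tau)=0$. We set $H_\pm=0$ after $\tau$, and we stop all processes of this section at $\tau$ when they are multiplied by $H_\pm$. Let $\Lambda=k(1+|\tan\zeta|)$.

\begin{lemma}\label{lemH}
One can fix $s$ so that, for $k\ge20s$, $t<\tau$ and every moving weight $g\ge0$,
\begin{align}
(H_+\cN)^\circ&\ge H_+\Big(k\cN-2\int qy^2-C\Lambda R\Big),\label{Ha}\\
(H_-\cN)^\circ&\le H_-\Big(-2\int qy^2+C\Lambda R\Big),\label{Hb}\\
(H_-P)^\circ&\le H_-\Big(\int\dot gy^2-2\int Agy_x^2-2\int Ag_xyy_x\Big).\label{Hc}
\end{align}
Moreover $H_\pm\le C$ on $[0,t_0]$, while $\Lambda H_\pm\le e^{Ck}$ and $e^{2s|\varphi|}\le C$ on $[0,t_1\wedge\tau)$.
\end{lemma}

\begin{proof}
Since $d\zeta=k\sigma\,dW-k^2dt$, It\^o's formula gives $h^\circ=0$ and $h^\sharp=\sigma k(\frac1{2\nu}-\tan\zeta)h$. Hence, for smooth $f(t,\zeta)$,
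\[
(hf)^\circ=h\big(f_t+\nu k^2(f_{\zeta\zeta}-2\tan\zeta\,f_\zeta)\big).
\]
In particular
\[
H_\pm^\circ/H_\pm=\pm s\nu k(2+4\zeta\tan\zeta)+4\nu s^2\zeta^2 .
\]
We have $2+4\zeta\tan\zeta\ge\frac32+|\tan\zeta|$ and $4s\zeta^2\le k/2$. Therefore
\[
\pm H_\pm^\circ\ge s\nu\Lambda H_\pm,\qquad|H_\pm^\sharp|\le C\Lambda H_\pm,
\]
with $C$ independent of $s$. Apply the product rule, \eqref{calN} and Lemma \ref{lemy}. The errors $C\Lambda H_\pm\cN$ and $C\Lambda H_-P$ are absorbed when $s$ is large. The last assertions follow from the definitions.
\end{proof}

The main moving weight is built from the average
\[
\bar q(x)=\frac k8\int_{x-4/k}^{x+4/k}q(x')\,dx' .
\]
It satisfies $0\le\bar q'\le C$ and $|\bar q''|\le Ck$. Since $\bar q\ge0$ on $\R$, Taylor's formula gives
\begin{equation}\label{glaeser}
(\bar q')^2\le Ck\,\bar q .
\end{equation}
The next lemma compares $q$ with $\bar q$ using monotonicity. It needs no upper bound on $a'/a$.

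\begin{lemma}\label{lemS}
There is $\delta_0>0$ such that the following holds for large $k$. Let $0<\mu\le\delta_0k^2$, $|\zeta|\le2$ and $g(x)=\bar q(x+\zeta/k)$. For $y\in H^1_0$ and $u=Jy$,
\[
S:=\mu^2\cN-\mu\int(g+q)y^2+\int Agy_x^2+\int Ag_xyy_x\ \ge\ -\frac k4\int g_xy^2-\frac{\mu k}2\,\cN .
\]
\end{lemma}

\begin{proof}
Put $x^\pm=x+(\zeta\pm4)/k$ and $j(x)=k\int_{x^-}^{x^-+1/k}q$. Then $x^-+1/k\le x\le x^+$ and $g_x=\frac k8(q(x^+)-q(x^-))$. As $q$ is nondecreasing,
\[
0\le j\le\min(g,q),\qquad\max(g,q)-j\le\frac8kg_x,\qquad0\le j_x\le8g_x .
\]
Since $y=u_x$ vanishes at both ends,
\[
-\mu\int(g+q)y^2\ge-2\mu\int jy^2-\frac{16\mu}k\int g_xy^2=2\mu\int(jy)_xu-\frac{16\mu}k\int g_xy^2 .
\]
Let $V=\mu\rho u+jy_x$. Using $A=q/\rho$ and $qy_x=V+(q-j)y_x-\mu\rho u$, we obtain
\begin{align*}
S+\frac{16\mu}k\int g_xy^2\ge{}&\int\frac1\rho\Big[V^2+(qg-j^2)y_x^2+g_xy\big(V+(q-j)y_x\big)\Big]\\
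&+\mu\int(2j_x-g_x)uy .
\end{align*}
Now $qg-j^2\ge(q-j)g$. Completing two squares and using \eqref{glaeser}, we see that the bracket is at least
\[
-\frac14\Big(g_x^2+(q-j)\frac{g_x^2}g\Big)y^2\ge-Cg_xy^2 .
\]
Also $\mu|2j_x-g_x||uy|\le15\mu g_x|uy|\le\frac k8g_xy^2+C\mu^2u^2/k$. Hence
\[
S\ge-\Big(C+\frac k8+\frac{16\mu}k\Big)\int g_xy^2-\frac{C\mu^2}k\,\cN,
\]
which proves the lemma for $\delta_0$ small and $k$ large.
\end{proof}

\begin{proposition}\label{carleman}
There are $C$ and $k_0$ such that, for all $k\ge k_0$,
\[
N(0)\le C\,\E\int_0^{13/k^2}\!\!\int Ay^2\,dx\,dt+e^{Ck}\,\E\int_0^{3/k}(B-\Theta N)_+\,dt .
\]
\end{proposition}

\begin{proof}
Write $\mathcal D=\E\int_0^{t_0}\!\int Ay^2$ and $\mathcal I=\E\int_0^{t_1}R\,dt$. In the first two steps, $P=\int gy^2$ with
\[
g(t,x)=\min(k^2t,1)\;\bar q\Big(x+\sigma W_t-k\max\Big\{t,\frac{t+t_0}2\Big\}\Big).
\]

\emph{Step 1: the interval $[0,t_0]$.} For $t\le k^{-2}\wedge\tau$, the argument of $\bar q$ is $x+\zeta/k-k(t_0-t)/2\le x-4/k$. The value of $\bar q$ there is at most $q(x)$. Taking $k\ge2\sigma M$, we deduce that $\dot g\le k^2q$ on $[0,t_0\wedge\tau]$. Also $g_x^2/g\le Ck$ and $P(0)=0$. Thus \eqref{Hc} and \eqref{Ha} give
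\begin{equation}\label{step1}
\E[H_-P](t_0)\le Ck^2\mathcal D,\qquad N(0)\le\E[H_+\cN](t_0)+C\mathcal D+e^{Ck}\mathcal I .
\end{equation}

\emph{Step 2: the interval $[t_0,t_1]$.} Here $g=\bar q(x+\zeta/k)$ and $-\dot g=(k-\sigma c)g_x\ge\frac k2g_x$. For a small $\delta>0$ put $\mu=\delta k^2e^{2s\varphi}$. Then $\mu H_-=\delta k^2H_+$ and $\mu\le C\delta k^2\le\delta_0k^2$. Define
\[
\mathcal E=e^{2\int_{t_0}^t\mu}\big(\delta k^2H_+\cN-H_-P\big).
\]
By \eqref{Ha}, \eqref{Hc} and Lemma \ref{lemS},
\[
\mathcal E^\circ\ge e^{2\int_{t_0}^t\mu}H_-\Big(2S+\mu k\cN+\frac k2\int g_xy^2-C\mu\Lambda R\Big)\ge-\delta k^2e^{Ck}R .
\]
Integrate, take expectations and divide by $\delta k^2$. With \eqref{step1}, this yields
\begin{equation}\label{step2}
N(0)\le e^{C_1\delta k}\,\E[H_+\cN](t_1)+C\delta^{-1}\mathcal D+e^{Ck}\mathcal I,
\end{equation}
where $C_1$ does not depend on $\delta$.

\emph{Step 3: little remains at time $t_1$.} Let $K=k/(12M)$ and $\Gamma(x)=(e^{K(x-1)}-1)_+^2$, so that $\Gamma'^2/\Gamma\le8K^2(\Gamma+1)$. We now use the moving weight
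\[
g(t,x)=e^{-4MK^2t}\,\Gamma(x+\sigma W_t-\sigma Mt).
\]
It vanishes on $[0,1]$ at $t=0$. Moreover $\dot g\le-4MK^2g$ and $Ag_x^2/(2g)\le4MK^2g+4K^2A$. By \eqref{Hc} and then \eqref{Hb},
\[
\E[H_-P](t_1)\le4K^2\,\E\int_0^{t_1}H_-\!\int Ay^2\,dx\,dt\le Ck^2N(0)+e^{Ck}\mathcal I .
\]
On $\{\tau>t_1\}$ we have $\sigma W_{t_1}=3+O(1/k)$. For large $k$ this gives $g(t_1,\cdot)\ge e^{-K}(e^K-1)^2\ge e^K/2$ on $[0,1]$. Since $\cN\le C\|y\|^2$ and $H_+\le CH_-$,
\[
\E[H_+\cN](t_1)\le Ck^2e^{-k/(12M)}N(0)+e^{Ck}\mathcal I .
\]
Fix $\delta$ with $C_1\delta\le1/(24M)$ and insert this in \eqref{step2}. For large $k$ the term containing $N(0)$ is absorbed.
\end{proof}

\section{Controllability results for regular data}

We use one deterministic result. If $0<T\le1$ and $\bar y$ solves $\bar y_t=(p\bar y_x)_x+b\bar y$ on $(T/2,T)$ with Dirichlet conditions, then
\begin{equation}\label{det}
\|\bar y(T)\|^2\le Ce^{C/T}\int_{T/2}^T\!\int_{\cO}\bar y^2\,dx\,dt .
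\end{equation}
Indeed $p\ge\nu$ is Lipschitz, so the variable $\int_0^xp^{-1/2}$ turns the equation into a heat equation with bounded coefficients of orders one and zero. For that equation, \eqref{det} is the Fursikov--Imanuvilov inequality \cite{FI}; see \cite{FG} for the dependence of the constant.

\begin{proposition}\label{obs}
For $0<T\le1$ and $\eps\in[0,1]$,
\[
\E\|y(T)\|_{-1}^2\le Ce^{C/T}\,\E\int_0^T\!\!\int_{\cO}y^2\,dx\,dt .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{wp}, we may assume that $\eps>0$ and that $T$ is below a fixed small number.

\emph{Step 1: two martingales record the boundary values.} Let $e_1,e_2$ be the first two Dirichlet eigenfunctions of $-\partial_xp\,\partial_x$, normalized by $e_i'(0)=1$. The vector $(e_i,pe_i')$ solves a linear system with bounded coefficients, and $e_i$ has $i-1$ interior zeros. Hence
\[
\|e_i\|_{H^2}\le C,\qquad e_1'(1)\le-c_0,\qquad e_2'(1)\ge c_0 .
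\]
Let $\phi_i$ solve $\partial_t\phi_i+(p\phi_{i,x})_x+b\phi_i=0$ with Dirichlet conditions and $\phi_i(T)=e_i$. The function $b\phi_i$ is bounded in $H^1_0$. The semigroup of $\partial_xp\,\partial_x$ maps $H^1_0$ to $H^2$ with norm at most $Ct^{-1/2}$. Duhamel's formula therefore gives $\|\phi_i(t)-e_i\|_{H^2}\le C\sqrt T$ on $[0,T]$. For small $T$, the matrix with rows $(\phi_{i,x}(t,0),\phi_{i,x}(t,1))$ has a uniformly bounded inverse.

The processes $m_i=\langle y,\phi_i\rangle$ are martingales, and
\[
m_i^\sharp=\langle y,c\phi_i-\sigma\phi_{i,x}\rangle=-\sigma\big[u\,\phi_{i,x}\big]_{x=0}^{x=1}+O(\sqrt N).
\]
Thus $B\le\Theta N+C(|m_1^\sharp|^2+|m_2^\sharp|^2)$ for some $\Theta=\Theta(M,\sigma)$. We use this $\Theta$ in Section 3.

Since $b$ is deterministic, $\bar y(t)=\E[y(t)\,|\,\cF_{T/2}]$ solves the deterministic equation on $(T/2,T)$, and $m_i(T/2)=\langle\bar y(T),e_i\rangle$. The It\^o isometry, \eqref{det} and Jensen's inequality give
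\begin{equation}\label{Robs}
\mathcal J:=\E\int_0^{T/2}R\,dt\le C\sum_{i=1}^2\E\,m_i(T/2)^2\le Ce^{C/T}\,\E\int_{T/2}^T\!\int_{\cO}y^2\,dx\,dt .
\end{equation}

\emph{Step 2: decay up to the observation.} Let $k\ge12/T$ be large and $t\le T/4$. Lemma \ref{lemu} with $w=1$, the bound $B\le\Theta N+R$, and \eqref{basic} give
\[
\E N(t+t_0)\le(1+Ct_0)\,\E N(t)-c_0\,\E\int_t^{t+t_0}\!\!\int Ay^2+C\mathcal J .
\]
Apply Proposition \ref{carleman} from time $t$. We get $\E N(t+t_0)\le(1-c_0)\E N(t)+e^{Ck}\mathcal J$, with a new $c_0\in(0,1)$. Iterate, and use \eqref{basic} on the last incomplete interval. This gives constants $c_2,C_2>0$ such that
\begin{equation}\label{decay}
\E N(t')\le C_2e^{-c_2k^2(t'-t)}\,\E N(t)+e^{C_2k}\mathcal J,\qquad0\le t<t'\le T/4 .
\end{equation}

\emph{Step 3: summation.} Put $s_n=2^{-n}T/4$ and $k_n=2^nL/T$, so that $k_n^2(s_n-s_{n+1})=Lk_n/8$. Choose $L$ large, independently of $T$, so that \eqref{decay} applies to each $k_n$ and $C_2e^{-c_2Lk_n/8}\le e^{-2C_2k_n}$. Then
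\[
e^{-2C_2k_n}\E N(s_n)\le e^{-2C_2k_{n+1}}\E N(s_{n+1})+e^{-C_2k_n}\mathcal J .
\]
Since $\E N$ is bounded, summing over $n\ge0$ gives $\E N(T/4)\le Ce^{C/T}\mathcal J$. We conclude by \eqref{basic} and \eqref{Robs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\eps=0$ and $T\le1$. Consider the space of adapted processes $\one_{\cO}y$, with $y_0\in L^2(0,1)$, inside $L^2(\Omega\times(0,T)\times\cO)$. By Proposition \ref{obs}, the linear form $\one_{\cO}y\mapsto\E\langle z_T,y(T)\rangle$ is well defined on this space. Its squared norm is at most $Ce^{C/T}\E\|z_T\|^2_{H^1_0}$. Let $v$ represent it in the closure of the space. Then \eqref{dual} gives $\langle z(0),y_0\rangle=0$ for all $y_0$. For $T>1$, combine Proposition \ref{obs} at time $1$ with \eqref{basic} and argue in the same way.
\end{proof}

\section{The minimal time for square integrable data}

\subsection{Smoothing after the minimal time}

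\begin{proposition}\label{smooth}
If $T>T_*$, the solutions of \eqref{F} satisfy $\E\|y(T)\|^2\le C\|y_0\|_{-1}^2$.
\end{proposition}

\begin{proof}
Constants may now depend on $a$ and $T$. It suffices to prove, for every $T>T_*$ and uniformly for small $\eps>0$, that
\begin{equation}\label{goal}
\E\|y(T)\|^2\le CE_0,\qquad E_0=N(0)+\int ay_0^2 .
\end{equation}
Indeed, take $T'\in(T_*,T)$ and apply \eqref{goal} on $[t,t+T']$ and \eqref{energy} on $[t+T',T]$. Then average over $t\in(0,T-T')$, use \eqref{basic}, and let $\eps\to0$.

Choose $\eta\in(0,1/2)$ and $\kappa_1,\kappa_2,\lambda$ such that
\[
\kappa<\kappa_1<\kappa_2<\lambda T,\qquad\lambda<\lambda_0:=\frac{\nu\pi^2}{(1+4\eta)^2}.
\]

\emph{Step 1: the diffusion accumulated along a characteristic.} Let $a_1(x)=e^{-\kappa_1/x^2}$ for $x>0$ and $a_1(x)=\min(x^2,1)$ for $x\le0$. Then $\sqrt{a_1}$ is Lipschitz, and $a_1\le Ca$ on $[0,1]$. Using \eqref{char}, define a moving weight by
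\[
g(t,X_t(\xi))=a_1(\xi)+\int_0^ta_1(X_s(\xi))\,ds .
\]
Then $\dot g=a_1$, and $g_x^2\le Cg$ by the Cauchy--Schwarz inequality. For $P=\int gy^2$, Lemma \ref{lemy} and \eqref{basic} give
\begin{equation}\label{Pbound}
P^\circ\le C\int Ay^2+CP,\qquad|P^\sharp|\le CP,\qquad\E P(T)\le CE_0 .
\end{equation}
Let $\Omega_n=\{\inf_{\R}g(T,\cdot)<e^{-\kappa_2n}\}$. We shall show that, for $n\ge n_0$,
\begin{equation}\label{rare}
\E[\one_{\Omega_n}P(T)]\le Ce^{-\lambda Tn}E_0 .
\end{equation}
Since $g(T,\cdot)$ vanishes at one point at most,
\[
\|y(T)\|^2\le\Big(e^{\kappa_2n_0}+\sum_{n\ge n_0}e^{\kappa_2(n+1)}\one_{\Omega_n}\Big)P(T).
\]
As $\kappa_2<\lambda T$, \eqref{rare} implies \eqref{goal}.

\emph{Step 2: reduction to one characteristic.} Put $\ell=n^{-1/2}$, with $n$ large. Outside $[-\eta\ell,\ell]$ we have $a_1\ge e^{-\kappa_1n}$. On $\Omega_n$, therefore, some characteristic starts in this interval and spends a time at most $e^{-(\kappa_2-\kappa_1)n}\le\ell^2$ outside it. Take a grid in $[-\eta\ell,\ell]$ of mesh at most $\eta\ell e^{-\sigma MT}$, with a number of points bounded independently of $n$. Let $I=[-1-\eta,2\eta]$. Then $\Omega_n$ is covered by the events
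\begin{equation}\label{event}
\int_0^T\one_{\{r_t\notin\ell I\}}\,dt\le\ell^2,\qquad r_t=-X_t(\xi_0),
\end{equation}
where $\xi_0$ runs over the grid. We fix one such $\xi_0$.

\emph{Step 3: a weight for the confined characteristic.} The interval $I$ has length $1+3\eta$. Hence there is a smooth $\psi>0$, locally constant outside $[-2,2]$, with $\nu\psi''=-\lambda_0\psi$ on $I$. Choose a smooth $U$ with $U'\ge3|\psi'|/\psi$ and $U'=0$ outside $[-3,3]$. Choose $\vartheta\in C_c^\infty(-3,3)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-2,2]$. Set
\[
\Psi(x,r)=\psi(r)\exp\big(\vartheta(r)U(x+r)+(1-\vartheta(r))U(r)\big).
\]
This function lies between two positive constants and has bounded derivatives. It satisfies
\[
\nu D^2\Psi=-\lambda_0\Psi\ \text{ for }r\in I,\qquad\Psi_x=0\ \text{ for }x\ge6,\qquad\Psi_r=0\ \text{ for }|r|\ge3 .
\]
At $x=0$ we have $\Psi_x=\vartheta U'\Psi$ and $\Psi_r=(U'+\psi'/\psi)\Psi$, so $0\le\Psi_x\le\frac32\Psi_r$ there.

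Apply Lemma \ref{lemu} with
\[
w(x,r)=\Psi(x/\ell,r/\ell)\big(1+e^{-x/\sqrt\ell}+e^{-(1-x)/\sqrt\ell}\big).
\]
If $\eps\le\nu/3$, then $2\nu/p(0)\ge3/2$. The boundary term is therefore at most
\[
-c_0\ell^{-1/2}(B-N)+C\ell^{-1}\one_{\{|r|\le3\ell\}}u(t,1)^2 .
\]
The remainder satisfies
\[
|\mathcal R|\le CB+C\ell^{-1}\sqrt{NB}\le c_0\ell^{-1/2}(B-N)+C\ell^{-3/2}N .
\]
Since $A\le\eps+6M\ell$ for $x\le6\ell$, we also have $A|w_{xx}|\le C(\eps+\sqrt\ell)\ell^{-2}$. Put $\iota=\one_{\{r\notin\ell I\}}$. Altogether,
\begin{align*}
N_w^\circ\le{}&-c_0\int Ay^2+\ell^{-2}\big(-\lambda_0+C\iota+C\eps+C\sqrt\ell\,\big)N_w\\
&+C\ell^{-1}\one_{\{|r|\le3\ell\}}u(t,1)^2 .
\end{align*}
If $|r_t|\le3\ell$, each $x\in[\frac12,1]$ equals $X_t(\xi)$ for some $\xi\ge e^{-\sigma MT}/4$. Then $g\ge c_0$ on $[\frac12,1]$, and the trace inequality gives $u(t,1)^2\le C(N+P)$. Finally, by \eqref{Pbound},
\[
\big(\psi(r/\ell)P\big)^\circ\le C\int Ay^2+\ell^{-2}(-\lambda_0+C\iota+C\ell)\,\psi(r/\ell)P .
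\]
Let $Y=N_w+\delta\,\psi(r/\ell)P$, with a fixed $\delta>0$ so small that the total coefficient of $\int Ay^2$ is negative. When $\ell$ and $\eps$ are below fixed thresholds,
\[
Y^\circ\le\ell^{-2}(-\lambda+C\iota)Y .
\]
It follows that
\[
\E\Big[Y(T)\exp\Big(\lambda Tn-C\ell^{-2}\int_0^T\iota\,dt\Big)\Big]\le Y(0)\le CE_0 .
\]
Restrict the expectation to the event \eqref{event} and sum over the grid. This proves \eqref{rare}.
\end{proof}

\subsection{Failure of smoothing before the minimal time}

\begin{proposition}\label{nosmooth}
If $0<T<T_*$, the ratio $\E\|y(T)\|^2/\|y_0\|_{-1}^2$ is unbounded on the solutions of \eqref{F} with $0\ne y_0\in C_c^\infty(0,1)$.
\end{proposition}

\begin{proof}
Choose $\kappa_1<\kappa$ and a small $\eta>0$ such that
\[
\lambda T+4\eta<\kappa_1,\qquad\lambda:=\frac{(1+\eta)\nu\pi^2}{(1-2\eta)^2}.
\]
Write $\theta=e^{-1/\ell^2}$. By (H1) and \eqref{Tstar}, there is a sequence $\ell\to0$ along which $a\le\theta^{\kappa_1}$ on $[0,\ell]$. Put $d=\theta^{\kappa_1/2-\eta}\le\theta^\eta$. Fix $\chi\in C_c^\infty(-1,1)$ with zero mean and unit $L^2$ norm, and let
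\[
y_0(x)=d^{-1/2}\chi\big((x-\ell/2)/d\big).
\]
Then $\|y_0\|=1$ and $\|y_0\|_{-1}^2\le Cd^2=C\theta^{\kappa_1-2\eta}$.

Let $x_t=X_t(\ell/2)$, and let $\tau$ be its exit time from $(\eta\ell,(1-\eta)\ell)$. By Girsanov's theorem, $(x_t-\ell/2)/\sigma$ is a Brownian motion on $[0,T]$ under a measure $\mathbb Q$ whose density has all moments bounded independently of $\ell$. The cosine martingale of the interval gives $\mathbb Q(\tau>T)\ge\theta^{\lambda T/(1+\eta)}$. H\"older's inequality then yields
\begin{equation}\label{ball}
\P(\tau>T)\ge c_0\theta^{\lambda T}.
\end{equation}

Define a moving weight by $\phi(t,X_t(\xi))=y_0(\xi)$. Then $\dot\phi=0$, $\|\phi\|\le C$ and $\|\phi_x\|\le C/d$. Its support lies within $Cd$ of $x_t$, hence inside $(0,\ell)$ for $t\le\tau\wedge T$. Take $0<\eps\le\theta^{\kappa_1}$ and put $V^\eps=\langle y^\eps,\phi\rangle$. By \eqref{linear}, up to $\tau\wedge T$,
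\[
dV^\eps=\big(b(t,x_t)V^\eps+f_1\big)dt+\big(c(t,x_t)V^\eps+f_2\big)dW,\qquad V^\eps(0)=1,
\]
where
\[
|f_1|\le C\theta^\eta\big(\|y^\eps\|+\|\sqrt A\,y^\eps_x\|\big),\qquad|f_2|\le C\theta^\eta\|y^\eps\| .
\]
Let $\bar V>0$ solve the same equation on $[0,T]$ with $f_1=f_2=0$. Its negative moments are bounded independently of $\ell$. The standard moment estimate for linear equations and \eqref{energy} give, for each $m\ge2$,
\[
\E\big[\one_{\{\tau>T\}}|V^\eps(T)-\bar V(T)|^m\big]\le C_m\theta^{m\eta}.
\]
By Proposition \ref{wp} and Fatou's lemma, this also holds for $\eps=0$. By Markov's inequality, on $\{\tau>T\}$ and outside an event of probability at most $C_m\theta^{m\eta/2}$,
\[
\bar V(T)\ge2\theta^{\eta/2}\qquad\text{and}\qquad|V^0(T)-\bar V(T)|\le\theta^{\eta/2}.
\]
There $\|y(T)\|\ge c_0\theta^{\eta/2}$. Take $m\eta/2>\lambda T$ and use \eqref{ball}. We find
\[
\frac{\E\|y(T)\|^2}{\|y_0\|_{-1}^2}\ge c_0\,\theta^{\lambda T+3\eta-\kappa_1}\longrightarrow\infty .\qedhere
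\]
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{th1}]
For bounded operators between Hilbert spaces, the range of $L_1$ lies in the range of $L_2$ if and only if $\|L_1^*\cdot\|\le C\|L_2^*\cdot\|$; see \cite{Za}. By \eqref{dual}, null controllability in time $T$ is therefore equivalent to
\begin{equation}\label{L2obs}
\E\|y(T)\|^2\le C\,\E\int_0^T\!\!\int_{\cO}y^2\,dx\,dt\qquad\text{for all }y_0\in L^2(0,1).
\end{equation}
Let $T>T_*$ and $0<t<\min(1,T-T_*)$. Proposition \ref{smooth}, applied from time $t$, gives $\E\|y(T)\|^2\le C\E\|y(t)\|_{-1}^2$. Proposition \ref{obs} at time $t$ then gives \eqref{L2obs}.

Let $T<T_*$. Since $\inf_{\cO}a>0$, \eqref{basic} bounds the right-hand side of \eqref{L2obs} by $C\|y_0\|_{-1}^2$. So \eqref{L2obs} would contradict Proposition \ref{nosmooth}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $L=\log(e/x)$, $\hat x=\int_0^xdx'/\gamma(x')=L^{1-\beta}$ and $\hat y(\hat x)=\sqrt{\gamma(x)}\,y(x)$. The map $y\mapsto\hat y$ is unitary on $L^2(0,1)$, and the equation and its boundary condition are understood through this map. It sends $\gamma\partial_x+\frac12\gamma'$ to $\partial_{\hat x}$. It sends $\partial_xx^\alpha\partial_x$ to $\partial_{\hat x}\hat a\,\partial_{\hat x}+\hat b$, where
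\[
\hat a=\frac{x^\alpha}{\gamma^2}=(\beta-1)^2x^{\alpha-2}L^{-2\beta},\qquad\hat b=-\tfrac12\partial_{\hat x}(\hat a\gamma')-\tfrac14\hat a\gamma'^2 .
\]
Both functions are $x^{\alpha-2}$ times finite sums of powers of $L$. They are therefore smooth in $\hat x$ and flat at $0$, and $\hat a$ is increasing. So (H1)--(H2) hold. Finally $\log(1/\hat a)\sim(\alpha-2)\hat x^{-1/(\beta-1)}$ as $\hat x\to0$, and Theorem \ref{th1} gives the three cases.
\end{proof}

\section{Conclusion}

Under (H1)--(H2), transport noise makes the forward equation observable in $H^{-1}$ in every positive time. Null controllability of the backward equation in $L^2$ then depends only on smoothing, which begins at the explicit time $T_*$. In particular, no finite order of degeneracy is an obstruction.

We have not treated the time $T=T_*$ itself. We have also not treated a random potential $b$. The estimates of Sections 3 and 5 allow one, but Step 1 of Proposition \ref{obs} uses that $b$ is deterministic.

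\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemu}]
For a function $\psi$, let $\langle\psi\rangle_p$ be its mean with respect to $dx/p$. Given $\psi\in H^1$, take $\phi(x)=-\int_0^x(\psi-\langle\psi\rangle_p)/p$ in \eqref{weak}. Then $\phi\in H^2\cap H^1_0$, $(p\phi')'=-\psi'$, and $\langle F,\phi\rangle=\int\psi\,JF/p$ for every $F\in H^{-1}$. Hence
\[
d\int\frac{u\psi}p=\Big(-\int y\psi'+\int\frac{f\psi}p\Big)dt+\int\frac{(\sigma y+e)\psi}p\,dW,
\]
where $f=J(by)$ and $e=J(cy)-\sigma\langle y\rangle_p$. Lipschitz functions are multipliers of $H^{-1}$, and $(e-cu)_x=-c_xu$. Together with \eqref{dualH1}, this gives
\[
\|f\|\le C\sqrt N,\qquad\|e\|+\|e-cu\|_{H^1}\le C\sqrt B .
\]
Apply It\^o's formula \cite{KR} to the product of $wu$ and $u$ in the triple $H^1\subset L^2(dx/p)\subset(H^1)'$. We get
\begin{align*}
N_w^\circ={}&-2\int y(wu)_x+\int\frac wp\big(2uf+(\sigma y+e)^2\big)\\
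&+\int\frac{\nu w_{rr}+r^\circ w_r}pu^2+2\sigma\int\frac{w_r}pu(\sigma y+e),\\
N_w^\sharp={}&\sigma\int\frac{w_r}pu^2+2\int\frac wpu(\sigma y+e).
\end{align*}
The terms of $N_w^\circ$ without $f$, $e$ or $r^\circ$ add up to
\[
-2\int\frac{Aw}py^2+\int\frac{\nu w_{rr}}pu^2+\int\Big(\frac{2\nu}pw_r-w_x\Big)(u^2)_x .
\]
Integrating the last term by parts gives the three main terms of the lemma, plus $2\nu\int a'w_ru^2/p^2$. All remaining terms obey the bound on $\mathcal R$ directly, except $2\sigma\int wye/p$. For that one, write $ye=\frac c2(u^2)_x+(e-cu)u_x$ and integrate by parts. The bound on $N_w^\sharp$ follows in the same way from $2uy=(u^2)_x$. A source $F$ adds $JF$ to $f$.

Finally, $B\le C\|u\|\|y\|$, and $\E\sup_t\|u\|^2<\infty$ by the same It\^o theorem. So the stochastic integral is a true martingale.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemy}]
Suppose first that $G$ is smooth in space. Then $dg=(\partial_tG+\nu g_{xx})dt+\sigma g_x\,dW$, and
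\begin{align*}
P^\circ={}&\int(\partial_tG+\nu g_{xx}+2bg)y^2-2\int py_x(gy)_x\\
&+\int g(\sigma y_x+cy)^2+2\sigma\int g_xy(\sigma y_x+cy).
\end{align*}
Write $p=A+\nu$ and $\sigma^2=2\nu$. The terms containing $\nu$ add up to $\nu\int(g_xy^2)_x=0$. The terms linear in $c$ add up to $\sigma\int(cg_x-c_xg)y^2$. This gives $P^\circ$. Likewise,
\[
P^\sharp=\sigma\int(gy^2)_x+2\int cgy^2=2\int cgy^2 .
\]
The same computation for $\langle y,\phi\rangle$ gives the drift
\[
\langle y,\partial_tG+b\phi\rangle-\int(p+\nu)y_x\phi_x+\sigma\int(\sigma y_x+cy)\phi_x
\]
and the diffusion coefficient $\langle y,c\phi\rangle$, which is \eqref{linear}. The final formulas contain only first derivatives of the weight, so they extend to Lipschitz $G$ by mollification in space. The inequality in the lemma follows by completing the square.
\end{proof}

\end{document}
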